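# Sampling local Poisson fields at any rate above their rate of innovation

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a random signal on $\mathbb R^d$ built from a marked Poisson process by a translation-invariant rule of finite range, which is Lipschitz and piecewise analytic in the positions and marks. Fields of Diracs, overlapping pulses and bilevel images of overlapping discs are examples. Its rate of innovation $\rho$ is the mean number of parameters per unit volume that actually affect the signal. For marks with a density and finite moments, we prove that the signal is almost surely determined, up to its mean, by its frequency content on any bounded symmetric measurable set of volume greater than $\rho$. In particular, it is determined by sinc samples on a cubic lattice of density greater than $\rho$.

The dimension is arbitrary, the points are not separated, and the rule need not be additive. A single reconstruction map, depending only on the frequency set, serves all these signals, so the pulse shape need not be known. The threshold cannot be replaced by $c\rho$ for any $c<1$. This is a uniqueness theorem: we give no efficient algorithm and do not treat the critical rate.

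**Index Terms.** Sampling, finite rate of innovation, Poisson processes, random fields, blind reconstruction, identifiability, von Neumann dimension.

## I. Introduction

Let $x(t)$, $t\in\mathbb R^d$, be filtered by an ideal lowpass filter and sampled with spacing $T$:
$$x[n]=\langle x,\varphi(\cdot-nT)\rangle,\qquad \varphi(t)=T^{-d}\prod_{i=1}^d\operatorname{sinc}(t_i/T),\qquad n\in\mathbb Z^d. \tag{1}$$
These samples carry the spectrum of $x$ on a cube of volume $T^{-d}$, with frequency measured in cycles. They determine $x$ if it is bandlimited to that cube.

Vetterli, Marziliano and Blu [1] proposed that the relevant quantity is the number $\rho$ of degrees of freedom per unit of time, rather than the bandwidth. Their motivating example is the Poisson process. Their theorems, however, concern periodic signals, finite signals, or signals with a bounded local rate of innovation, and they point out that the Poisson process has no such bound. They also leave open the case of an unknown filter. This suggests three questions.

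1. Is the *average* rate of innovation enough, including for images and for signals that are not sums of pulses?
2. Does the shape of the observed frequency set matter, or only its volume?
3. Must the signal model be known?

We answer them for local Poisson fields, the class described in the abstract and defined in Section II. Any bounded symmetric measurable frequency set of volume greater than $\rho$ determines the field almost surely, up to its mean, and the model need not be known. An exceptional set is unavoidable. Unit Diracs of density $\mu$ on the line have $\rho=\mu$, yet all shifts of a periodic comb have the same samples when $1/T<2\mu$.

Earlier results are of three kinds. Annihilating filter methods handle infinite streams under a bound on the local rate [2]. In several variables they and related methods handle finitely many Diracs [3]–[5], or images whose edges are zeros of a trigonometric polynomial [6]. For instance, [5] determines any $K$ Diracs from $O(K\log^{d-1}K)$ specially placed Fourier coefficients. The general method of [7] assumes that the samples determine the parameters stably.

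Second, analog compression reaches the number of degrees of freedom [8], [9], also without knowledge of the source [10]. These results use generic or random matrices on finite blocks, rather than a prescribed filter.

Third, finitely many generic weighted Diracs are, with few exceptions, identifiable from their moments up to a given degree once these outnumber the parameters [11], [12]. This is the closest precedent, and our plan follows that theory. One shows that tangent vectors remain independent after measurement, then that no other tangent vector falls in their span, and then concludes by a form of Terracini's lemma [13], [14]. The existing proofs rest on finite-dimensional projective geometry. Here every sample depends on infinitely many parameters, and each step needs a different proof. We count dimensions per unit volume, in the spirit of Landau [15]; see [16] for a recent use of ergodic averages in the linear theory.

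The paper is organized as follows. Section II defines the signals. Section III proves a sampling theorem for their tangent spaces, and Section IV excludes spurious tangent vectors. Section V proves the main theorem. Section VI applies it to pulses of unknown shape, bilevel images and piecewise bandlimited fields. The Appendix recalls the dimension per unit volume, written $\operatorname{Dim}$, whose properties (D1)–(D4) are used throughout.

## II. Random fields with finite rate of innovation

Let $\Xi$ be a Poisson process on $\mathbb R^d$ of intensity $\mu>0$. Its points $a$ carry i.i.d. marks $\theta_a$ in an open set $\Theta\subset\mathbb R^k$. The mark law has a density and finite moments of all orders, and $k=0$ means that there are no marks. Each point has $p=d+k$ parameters.

**Definition 1.** A *local Poisson field* is $x=F(\Xi)$, where $F$ measurably assigns a real distribution to each locally finite marked configuration and satisfies the following.

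- **[C1]** $F$ commutes with translations and $F(\emptyset)=0$. For some $R$, the restriction of $F(\Xi)$ to an open set depends only on the points within distance $R$ of that set.
- **[C2]** There are $C,s$ such that, for $u,\tilde u\in(\mathbb R^d\times\Theta)^n$ with mark vectors $\theta,\tilde\theta$, and test functions $f$ supported in a unit ball,
$$|\langle F(u)-F(\tilde u),f\rangle|\le C^n(1+|\theta|+|\tilde\theta|)^C\,|u-\tilde u|\,\|f\|_{C^s}.$$
- **[C3]** For each $n$ there is an open set of full measure in $(\mathbb R^d\times\Theta)^n$ on which $u\mapsto\langle F(u),f\rangle$ is $C^2$ for every smooth $f$, and real analytic for every entire $f$.

Almost surely $x$ has a derivative $\partial_{a,j}x$ with respect to the $j$th parameter of each point $a$. These *tangent vectors* are compactly supported distributions.

**Definition 2.** The number of degrees of freedom in a set $A$, and the rate of innovation, are
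$$C_x(A)=\dim\operatorname{span}\{\partial_{a,j}x:a\in A,\ j\le p\},\qquad \rho=\lim_{L\to\infty}L^{-d}\,\mathbb E\,C_x([0,L)^d).$$

The limit exists by Lemma 1 below. We have $\rho\le p\mu$, and redundant or hidden parameters are not counted.

A *band* is a bounded measurable set $\Omega=-\Omega$ of positive volume $|\Omega|$. Let $PW$ be the space of $L^2$ functions with spectrum in $\Omega$, and $P$ the orthogonal projection onto it. Let $\hat\varphi=1_\Omega$. The *data* are
$$y(t)=\langle x-\mathbb Ex,\varphi(\cdot-t)\rangle,\qquad t\in\mathbb R^d. \tag{2}$$
This makes sense in mean square. Indeed, moving the points out of range in [C2] bounds $|\langle F(u),f\rangle|$, and [C1] then bounds $\operatorname{Var}\langle x,f\rangle$ by a squared Sobolev norm of $f$. The translates of $\varphi$ span $PW$, so $y$ determines $\langle x-\mathbb Ex,f\rangle$ for all $f\in PW$. In (1) we understand $x[n]=\mathbb Ex+y(nT)$.

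**Smoothing.** Let $\psi\ne0$ be a test function supported in the unit ball. Then $\psi*x$ is a local Poisson field with the same $C_x$, because $\hat\psi\neq0$ almost everywhere. For the same reason it determines $y$. It is smooth, and it satisfies [C2] in the supremum norm. Until the end of the proof of Theorem 1 we work with smoothed fields. We enlarge $R$ so that $\partial_{a,j}x$ is supported in the closed ball $B(a,R)$ and depends only on the points in that ball.

## III. Sampling the tangent space

### A. Local systems

We will need spaces slightly larger than the span of the tangent vectors, so we isolate the properties that matter. Write $Q_n=n+[0,1)^d$.

**Definition 3.** A *local system* consists of a stationary Poisson process $\Xi$ with arbitrary i.i.d. marks, and a measurable rule, commuting with translations, that attaches a finite-dimensional space $V_a(\Xi)\subset L^2$ to each point. For some $R$, the functions in $V_a$ are supported in $B(a,R)$, and $V_a$ depends only on the points in that ball. We require $\mathbb E\sum_{a\in Q_0}\dim V_a<\infty$.

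Let $\mathcal T=\mathcal T(\Xi)$ be the closed span of the $V_a$. For bounded $S$, the space $\mathcal T|_S$ of restrictions is finite-dimensional. A field gives the local system $V_a=\operatorname{span}_j\partial_{a,j}x$.

**Lemma 1.** We have
$$\operatorname{Dim}\mathcal T=\lim_{L\to\infty} L^{-d}\,\mathbb E\dim\operatorname{span}\{V_a:a\in[0,L)^d\}.$$
Almost surely, every $w\in L^2$ with $w|_S\in\mathcal T|_S$ for all bounded $S$ belongs to $\mathcal T$.

*Proof.* Let $\tilde{\mathcal T}$ be the space of such $w$. Tile $\mathbb R^d$ by blocks $A_n$ of side $L$. Let $V_n^-$ be the span of the $V_a$ with $B(a,R)\subset A_n$, and let $V_n^+=\mathcal T|_{A_n}$. Then
$$\bigoplus_n V_n^-\subset\mathcal T\subset\tilde{\mathcal T}\subset\bigoplus_n V_n^+. \tag{3}$$
The dimensions of $V_0^-$, $V_0^+$ and the span in the statement differ only through points within $R$ of the boundary of $A_0$. Their means therefore differ by $O(L^{d-1})$. Apply (D3), let $L\to\infty$, and use (D1). ∎

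In particular $\operatorname{Dim}\mathcal T=\rho$ for a field.

### B. Injectivity

We first show that a stationary space of bandlimited functions cannot satisfy a linear constraint drawn from a fixed finite-dimensional local family.

**Lemma 2.** Let $\mathcal A(\Xi)\subset PW$ be a closed subspace that commutes with all translations of $\Xi$, with $\operatorname{Dim}\mathcal A>0$. Let $V$ be a fixed finite-dimensional space of compactly supported $L^2$ functions. Then $V\cap\mathcal A^\perp=\{0\}$ almost surely.

*Proof.* We first show that a constraint would become nearly translation invariant after a large complex shift. We then show that this forces $\operatorname{Dim}\mathcal A=0$.

1. Complexify all spaces. For $\zeta\in\mathbb C^d$, the shift $S_\zeta f=f(\cdot+\zeta)$ is invertible on $PW$, is holomorphic in $\zeta$, and has norm at most $e^{c|\zeta|}$. By (D2), $\mathcal A_\zeta=S_\zeta\mathcal A$ has the same $\operatorname{Dim}$ as $\mathcal A$. Writing $\Pi$ for orthogonal projections, put
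$$V(\zeta)=V\cap\mathcal A_\zeta^\perp=V\ominus\Pi_V\mathcal A_\zeta,\qquad r=\max_\zeta\dim\Pi_V\mathcal A_\zeta .$$
By ergodicity $r$ is almost surely constant. By analyticity the maximum is attained at almost every real $\zeta$, so by stationarity it is almost surely attained at $0$. We must show that $r=\dim V$. Suppose not, so that $V(\zeta)\neq\{0\}$ for every $\zeta$.

   Fix a realization and choose $f_1,\dots,f_r\in\mathcal A$ such that
$$G(\zeta)=\Pi_VS_\zeta f_1\wedge\dots\wedge\Pi_VS_\zeta f_r$$
is nonzero at $0$, with $G=1$ if $r=0$. The function $\log\|G\|$ is subharmonic, finite at $0$, and at most $C(1+|\zeta|)$. By Jensen's formula, its Laplacian has mass $O(M^{2d-1})$ in the ball of radius $M$ in $\mathbb C^d$. Off the zeros of $G$,
$$\Delta\log\|G\|=2\sum_{i=1}^d\frac{\|G\|^2\|\partial_iG\|^2-|\langle\partial_iG,G\rangle|^2}{\|G\|^4}.$$
Up to a constant, this is the squared derivative of the projective point $[G]$ in the Fubini–Study metric. Its average over the ball is thus $O(1/M)$.

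   Fix $t\in\mathbb R^d$. Almost every segment $[\zeta,\zeta+t]$ misses the zeros of $G$, which have real codimension at least two. Integrating along segments, the average over the ball of the distance from $[G(\zeta)]$ to $[G(\zeta+t)]$ tends to zero. Where $G\ne0$, the space $V(\zeta)$ is a continuous function of $[G(\zeta)]$ on a compact Grassmannian. So the same holds for
$$b(\zeta,t)=\|\Pi_{V(\zeta+t)}-\Pi_{V(\zeta)}\|\le1 .$$
Take expectations and sum over rational $t$ with positive summable weights. This gives deterministic points $\zeta_m$ with $\mathbb E\,b(\zeta_m,t)\to0$ for all $t\in\mathbb Q^d$.

2. The space $S_{-t}V(\zeta+t)$ is orthogonal to $\mathcal A_\zeta$. Hence every unit vector $v\in V(\zeta)$ satisfies $\|\Pi_{\mathcal A_\zeta}S_{-t}v\|\le b(\zeta,t)$.

   Fix $f\in L^2$ and $\varepsilon>0$. The translates of a nonzero $v\in V$ span a dense subspace of $L^2$, since $\hat v\ne0$ almost everywhere. By compactness there are $K$ and finitely many rational $t_i$ such that, for every unit $v\in V$, the function $f$ is within $\varepsilon$ of some $\sum c_iS_{-t_i}v$ with $\sum|c_i|\le K$. Therefore
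$$\|\Pi_{\mathcal A_\zeta}f\|\le\varepsilon+K\max_i b(\zeta,t_i),$$
and $\mathbb E\|\Pi_{\mathcal A_{\zeta_m}}f\|^2\to0$. The sum (8) defining $\operatorname{Dim}\mathcal A_{\zeta_m}$ is dominated termwise by the sum for $PW$. It therefore tends to zero, a contradiction. ∎

This gives the linearized sampling theorem.

**Proposition 1.** If a local system has $\operatorname{Dim}\mathcal T<|\Omega|$, then $P$ is almost surely injective on $\mathcal T$.

*Proof.* The space $\mathcal A=PW\ominus\overline{P\mathcal T}$ has positive $\operatorname{Dim}$. By Lemma 2, for each fixed $V$, almost surely no nonzero $v\in V$ has $Pv\in\overline{P\mathcal T}$. In particular, none has $Pv$ in the closure of $P\bigoplus_{n\ne0}V_n^-$. This last space is independent of $V_0^-$, so by Fubini we may take $V=V_0^-$.

The same holds for every block. If $w=\sum w_n\in\bigoplus V_n^-$ and $Pw=0$, it follows that each $w_n=0$. By (D2) and the proof of Lemma 1,
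$$\operatorname{Dim}(\mathcal T\cap\ker P)\le\operatorname{Dim}\mathcal T-\operatorname{Dim}\bigoplus V_n^-=O(1/L).$$
Let $L\to\infty$. ∎

## IV. Spurious tangent vectors

Call a compactly supported $v$ *spurious* if $Pv\in\overline{P\mathcal T}$ but $v\notin\mathcal T$. A competing field could have such tangent vectors. They may depend on all of $\Xi$, so Lemma 2 does not exclude them. We use the room between $\operatorname{Dim}\mathcal T$ and $|\Omega|$ to place many versions of $\Xi$ inside one local system.

### A. Enlarging a system

Put $R'=R+\sqrt d+1$. Let $\Xi^+$ consist of two independent labelled copies $\Xi^{(0)},\Xi^{(1)}$ of $\Xi$, and an independent Poisson process of *centers* of intensity $\varepsilon$. Given a bit $\sigma_c$ at each center $c$, let $\Xi^+[\sigma]$ equal $\Xi^{(1)}$ on the union of the balls $B(c,R')$ with $\sigma_c=1$, and $\Xi^{(0)}$ elsewhere.

Let $V_a^+$ be the span of all $V_a(\Xi^+[\sigma])$ with $a\in\Xi^+[\sigma]$, and attach $\{0\}$ to centers. The closed span $\mathcal T^+$ contains $\mathcal T(\Xi^+[\sigma])$ for every $\sigma$.

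**Lemma 3.** This is a local system. If $\operatorname{Dim}\mathcal T<|\Omega|$, then $\operatorname{Dim}\mathcal T^+<|\Omega|$ for small $\varepsilon$.

*Proof.* Its range is $R+R'$. Let $K$ be the number of centers within $R+R'$ of $Q_0$. If $K=0$, the spaces attached to $Q_0$ are those of $\Xi^{(0)}$. Otherwise there are $2^K$ relevant choices of bits. Given the centers, each choice yields a process with the law of $\Xi$. So Lemma 1 gives
$$\operatorname{Dim}\mathcal T^+\le\operatorname{Dim}\mathcal T+\mathbb E[2^K1_{K\ge1}]\;\mathbb E\sum_{a\in Q_0}\dim V_a,$$
and the last term is $O(\varepsilon)$. ∎

We take independent fair bits and realize $\Xi$ as $\Xi^+[\sigma]$. Swapping two independent Poisson processes on a given set preserves their joint law. Hence $\Xi$, the unused points of the two copies, and the centers with their bits are independent.

Let $H_n$ be the event that $Q_n$ contains a center $c$, no other center is within $2R'$ of $c$, and $B(c,R')$ contains no unused point. These events have a common positive probability. They are independent of $\Xi$, and of each other when the cubes are far apart. On $H_n$, reversing $\sigma_c$ empties $B(c,R')$, so all functions of the resulting space $\mathcal T$ vanish on $Q_n$.

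### B. Local inversion

**Lemma 4.** If $\operatorname{Dim}\mathcal T<|\Omega|$, then almost surely there is a continuous injective linear map $W:\overline{P\mathcal T}\to L^2_{\rm loc}$ with $W(Pw)=w$ for all $w\in\mathcal T$.

*Proof.* We construct $W$ on each cube, and then prove injectivity.

1. Enlarge the system as in Lemma 3 and work on $H_n$. Let $\sigma'$ be $\sigma$ reversed at $c$. Let $V$ be the span of the $V_a(\Xi)$ with $|a-c|\le R+R'$, and $\mathcal T_{\rm far}$ the closed span of the others. Then $\mathcal T_{\rm far}\subset\mathcal T(\Xi^+[\sigma'])$.

   By Proposition 1, (D4) applies to $\mathcal T(\Xi^+[\sigma])\subset\mathcal T^+$ for almost every $\sigma$. Reversing any one of the countably many bits preserves their law, so it also applies to $\sigma'$. Thus if $w\in V$ and $Pw\in\overline{P\mathcal T_{\rm far}}$, then $w\in\mathcal T(\Xi^+[\sigma'])$, and so $w=0$ on $Q_n$.

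   Consequently the map $Pw+g\mapsto w|_{Q_n}$, for $w\in V$ and $g\in\overline{P\mathcal T_{\rm far}}$, is well defined on $\overline{P\mathcal T}=PV+\overline{P\mathcal T_{\rm far}}$. It vanishes on a closed subspace of finite codimension, so it is continuous. It sends $Pw$ to $w|_{Q_n}$ for all $w\in\mathcal T$. The existence of such a map depends only on $\Xi$, which is independent of $H_n$. So the map exists almost surely, for every $n$.

2. For compactly supported $f\in L^2$, represent the functional $\langle W\cdot,f\rangle$ by a vector $h_f\in\overline{P\mathcal T}\ominus\ker W$. Then $\Pi_{\mathcal T}h_f=\Pi_{\mathcal T}f$. So $\Pi_{\mathcal T}$ maps $\overline{P\mathcal T}\ominus\ker W$ onto a dense subspace of $\mathcal T$. By (D2),
$$\operatorname{Dim}(\overline{P\mathcal T}\ominus\ker W)\ge\operatorname{Dim}\mathcal T\ge\operatorname{Dim}\overline{P\mathcal T},$$
and $\ker W=\{0\}$. ∎

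### C. Analytic families

**Proposition 2.** Let $\operatorname{Dim}\mathcal T<|\Omega|$. Let $(v_u)$ be a measurable family of compactly supported $L^2$ functions, indexed by an open set $U\subset\mathbb R^N$, such that $\langle v_u,f\rangle$ is real analytic in $u$ for all $f\in PW$. Let $u$ be a random point of $U$, depending on $\Xi$ in any way. Then $v_u$ is almost surely not spurious.

*Proof.* We show that a spurious vector depends on infinitely many cubes, so that it is destroyed by redrawing the bits. We then show that each enlargement raises the dimension of the set of possible values of $u$.

1. If $v_u$ is spurious, then $w=W(Pv_u)$ is nonzero on infinitely many $Q_n$. Otherwise $w\in L^2$, and $w$ is locally a limit of elements of $\mathcal T$, so $w\in\mathcal T$ by Lemma 1. Injectivity of $W$ gives $P(w-v_u)=0$. The Fourier transform of $w-v_u$ is entire and vanishes almost everywhere on $\Omega$. Thus $v_u=w\in\mathcal T$, a contradiction.

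2. Apply Lemma 3 a total of $N+1$ times. We obtain processes $\Xi_0=\Xi,\dots,\Xi_{N+1}$ with $\Xi_j=\Xi_{j+1}[\sigma_j]$, and spaces $\mathcal T_0\subset\dots\subset\mathcal T_{N+1}$, all with $\operatorname{Dim}<|\Omega|$. Take $u$ conditionally independent of the rest given $\Xi_0$. Define
$$m_j(\Xi_j)=\mathbb P(u\in\cdot\,,\ v_u\text{ spurious for }\mathcal T_0\mid\Xi_j),\qquad Z_j(\Xi_j)=\{u\in U:Pv_u\in\overline{P\mathcal T_j}\}.$$
The set $Z_j$ is the common zero set of a family of analytic functions, and it carries the measure $m_j$. Also
$$m_{j+1}(\Xi_{j+1})=\int m_j(\Xi_{j+1}[\sigma])\,d\sigma. \tag{4}$$

   Let $\sigma^*$ be fresh bits for $\Xi_{j+1}$. Condition on $\Xi_j,\dots,\Xi_0$ and on $u$, with $v_u$ spurious. This fixes $w$. The events $H_n\cap\{\sigma^*_c\ne\sigma_{j,c}\}$ of the enlargement from $j$ to $j+1$ are independent of the conditioning. By step 1 and their independence at large distances, one of them almost surely occurs at a cube where $w\ne0$.

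   The map $W$ of level $j+1$ extends that of level $0$, so it sends $Pv_u$ to $w$. It sends the closure of $P\mathcal T_j(\Xi_{j+1}[\sigma^*])$ to functions vanishing on that cube. Hence $u\notin Z_j(\Xi_{j+1}[\sigma^*])$. In other words, for almost every $\Xi_{j+1}$,
$$\int m_{j+1}(\Xi_{j+1})\big(Z_j(\Xi_{j+1}[\sigma^*])\big)\,d\sigma^*=0. \tag{5}$$

3. Say that a measure has *order at most $l$* if it is carried by countably many connected analytic submanifolds of dimension at most $l$. Order at most $-1$ means that it is zero.

   Fix $\Xi_{j+1}$ satisfying (4) and (5), and suppose that $m_{j+1}$ has order at most $l\geq0$. Keep only the manifolds $M$ with $m_{j+1}(M)>0$. By (4), for almost every $\sigma$ they carry $m_j(\Xi_{j+1}[\sigma])$. By (5), for almost every $\sigma$ none of them is contained in $Z_j(\Xi_{j+1}[\sigma])$.

   Each $M\cap Z_j$ then lies in the zero set of a nonzero analytic function on $M$. Such a set is covered by countably many analytic submanifolds of smaller dimension, because at each zero some derivative vanishes and has nonzero gradient. So $m_j(\Xi_{j+1}[\sigma])$ has order at most $l-1$ for almost every $\sigma$.

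   The measure $m_{N+1}$ has order at most $N$. Descending $N+1$ times gives $m_0=0$ almost surely. ∎

## V. The sampling theorem

### A. Two fields with the same data

Let $x=F(\Xi)$ and $x'=F'(\Xi')$ be local Poisson fields whose data have the same law. Primes refer to the second model. Couple the processes by drawing $y$, and then drawing $\Xi$ and $\Xi'$ independently given $y$. The pair is stationary under $\mathbb R^d$. Smooth both fields with the same $\psi$. Then for each $f\in PW$,
$$\langle x-\mathbb Ex,f\rangle=\langle x'-\mathbb Ex',f\rangle\quad\text{almost surely}. \tag{6}$$

We want to differentiate (6), although the coupling has no known regularity. We do so by observing the parameters in weak Gaussian noise. The idea of measuring dimension by estimation error is that of [17].

List the points of each process in each unit cube in lexicographic order, measuring positions from the corner. Let $\kappa$ be the array of point counts, and $\mathbf X=(X,X')$ the array of parameters, understood to include $\kappa$. Let $\mathcal E,\mathcal E'$ be the $\ell^2$ spaces indexed by these parameters, so that $\operatorname{Dim}\mathcal E=p\mu$. For $e\in\mathcal E$ let $Je=\sum e_{a,j}\partial_{a,j}x$, a locally finite sum, and define $J'$ likewise.

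A *relation* is a random vector in $\mathcal E\oplus\mathcal E'$ of one of two kinds.

- The vector $g_f=\big((\langle\partial_{a,j}x,f\rangle),-(\langle\partial_{a,j}x',f\rangle)\big)$ for $f\in PW$. The formula makes sense for all $f\in L^2$, and [C2] gives $\mathbb E\|g_f\|^2\le C\|f\|^2$.
- The vector $1_{\{\Phi=0\}}\nabla\Phi$. Here $\Phi$ is a *local function*, that is, a measurable function of the counts and parameters in finitely many cubes which is almost surely $C^1$ near $\mathbf X$.

**Proposition 3.** Let $\mathcal K$ be the orthogonal complement of a countable family of relations stable under integer translations. Then
$$\operatorname{Dim}\mathcal K\ge p\mu+p'\mu'-\rho .$$

*Proof.* We bound the estimation error by $\operatorname{Dim}\mathcal K$, convert this into an upper bound on entropy, and compare with a lower bound.

1. Observe $O_\gamma=(\kappa,\sqrt\gamma\,\mathbf X+\mathbf N)$, where $\mathbf N$ has independent standard Gaussian coordinates. Let $(\tilde{\mathbf X},\tilde{\mathbf N})$ be a conditionally independent copy of $(\mathbf X,\mathbf N)$ given $O_\gamma$. Put
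$$\eta=\sqrt\gamma(\mathbf X-\tilde{\mathbf X})=\tilde{\mathbf N}-\mathbf N .$$
On any finite set of cubes, all moments of $\eta$ are bounded uniformly in $\gamma$. So $\tilde{\mathbf X}\to\mathbf X$ coordinatewise in probability as $\gamma\to\infty$. The two have the same law, so Lusin's theorem gives $h(\tilde{\mathbf X})-h(\mathbf X)\to0$ in probability for every measurable $h$.

   For a bounded vector $g(\mathbf X)$ supported in a fixed finite set of cubes, let
$$q(g)=\limsup_{\gamma\to\infty}\mathbb E\langle g(\mathbf X),\eta\rangle^2 .$$
Up to an error tending to zero in mean square, $\langle g(\mathbf X),\eta\rangle$ equals $\langle g(\tilde{\mathbf X}),\tilde{\mathbf N}\rangle-\langle g(\mathbf X),\mathbf N\rangle$. These two terms are conditionally i.i.d., and each has second moment $\mathbb E\|g\|^2$. Hence $q(g)\le2\mathbb E\|g\|^2$.

   The seminorm $\sqrt q$ therefore extends continuously to all square integrable $g(\mathbf X)$. Its null space is closed and is stable under multiplication by bounded functions of $\mathbf X$.

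2. We show that relations are null. If $\Phi(\mathbf X)=0$, then also $\Phi(\tilde{\mathbf X})=0$, outside an event of vanishing probability. Taylor's formula gives $1_{\{\Phi=0\}}\langle\nabla\Phi,\eta\rangle\to0$ in probability. By uniform integrability, this relation is null after restriction to any event on which it is bounded.

   For the other kind, we use the bound
$$\gamma\,\mathbb E\operatorname{Var}\big(\langle x-\mathbb Ex,h\rangle\mid O_\gamma\big)\le C\|h\|^2,\qquad h\in L^2. \tag{7}$$
To prove it, discard the observations of $\Xi'$, which can only increase the left side. The unit cubes are then conditionally independent, so the variables $\langle x,h1_{Q_n}\rangle$ have a finite range of dependence. Applying [C2] to two conditional copies bounds the mean conditional variance of each by $C\gamma^{-1}\|h1_{Q_n}\|^2$. Summing gives (7), and the same holds for $x'$.

   Let $f\in PW$ and $f_M=f1_{[-M,M)^d}$. Consider $\sqrt\gamma$ times the difference between the values of $\langle x-x',f_M\rangle$ at $\mathbf X$ and $\tilde{\mathbf X}$. By (6) and (7), its second moment is at most $C\|f-f_M\|^2$. It differs from $\langle g_{f_M},\eta\rangle$ by a term tending to zero in probability. Truncating as before, we get $q(g_{f_M})\le C\|f-f_M\|^2$. Letting $M\to\infty$ gives $q(g_f)=0$.

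   It follows that $q$ vanishes on every square integrable vector with values in $\mathcal K^\perp$. For a coordinate vector $e$, taken to be zero when that coordinate is absent,
$$q(e)=q(\Pi_{\mathcal K}e)\le2\mathbb E\|\Pi_{\mathcal K}e\|^2 .$$
Now $\frac12\mathbb E\langle e,\eta\rangle^2$ is $\gamma$ times the minimum mean square error of that coordinate, and it is at most $\mathbb E\|e\|^2$. Sum over the coordinates of $Q_0$, using dominated convergence. The total error $m(\gamma)$ in that cube satisfies
$$\limsup_{\gamma\to\infty}\gamma\, m(\gamma)\le\operatorname{Dim}\mathcal K .$$

3. Let $A=[0,L)^d$ and $\delta=\Gamma^{-1/2}$. Let $[\mathbf X_A]$ be the counts in $A$ together with the parameters rounded to $\delta\mathbb Z$.

   For a vector $\xi$ with finite second moment, $I(\xi;\sqrt\Gamma\xi+\mathbf N)$ is half the integral over $0\le\gamma\le\Gamma$ of its minimum mean square error [18]. Apply this in $A$, conditionally on the counts there. By martingale convergence, the error per unit volume using only observations in $A$ tends to $m(\gamma)$ as $L\to\infty$. It is bounded uniformly in $\gamma$ and $L$.

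   The counts have entropy $O(L^d)$. So does $[\mathbf X_A]$ given the observations in $A$ at level $\Gamma$, uniformly in $\delta$, since each rounded coordinate is then known up to an integer of bounded variance. Therefore, as $\delta\to0$,
$$\limsup_{L\to\infty}L^{-d}H([\mathbf X_A])\le(\operatorname{Dim}\mathcal K+o(1))\log(1/\delta).$$

4. The processes are independent given $y$, and $y$ is a function of $x$. Hence
$$H([\mathbf X_A])\ge H([X'_A])+H([X_A]\mid y)\ge H([X'_A])+H([X_A]\mid x).$$
A vector with a density in $\mathbb R^l$ has rounded entropy at least $(l-o(1))\log(1/\delta)$ [19]. By independence of the cubes and Fatou's lemma, the first term is at least $(p'\mu'-o(1))L^d\log(1/\delta)$.

   For the second term, tile by blocks of integer side $\ell$. Call a point *inner* if it is farther than $R$ from the boundary of its block. Condition on all other points and on the numbers of inner points. The blocks become independent, and $x$ on each block is a function of its own $n$ inner points. In random order these form a vector $u\in\mathbb R^{pn}$ with a density. The ordering costs an entropy per block that does not depend on $\delta$.

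   Consider $F$ of these points together with the fixed points within $R$ of the block. It is determined by its pairings with polynomials, which are analytic in $u$ by [C3] and Fubini. Off a closed null set their rank is locally constant, equal to some $r\le C_x(\text{block})$. By the rank theorem, they are locally functions of $r$ of them.

   Condition further on a neighborhood from a countable cover and on these $r$ values. Done in all blocks, this determines $x$. It leaves some $pn-r$ coordinates of $u$ with a conditional density. By Fatou's lemma each block contributes at least $(\mathbb E[pn-r]-o(1))\log(1/\delta)$.

   Comparison with step 3 gives $\operatorname{Dim}\mathcal K\ge p'\mu'+\ell^{-d}\mathbb E[pn-r]$. Let $\ell\to\infty$. ∎

### B. Reconstruction

We can now state the main result.

**Theorem 1.** Let $\Omega\subset\mathbb R^d$ be a band. There is a map $\mathcal D_\Omega$, depending only on $\Omega$, such that every local Poisson field with $\rho<|\Omega|$ and data (2) satisfies
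$$\mathcal D_\Omega(y)=x-\mathbb Ex\quad\text{almost surely}.$$

*Proof.* Let $\rho<|\Omega|$, and let $x'$ be any local Poisson field whose data have the same law. Couple and smooth the fields as above. We first show that their tangent spaces coincide. We then show that $z=x-x'$ is constant, and finally define $\mathcal D_\Omega$.

1. Let $n_a$ count the points of $\Xi$ within $2R$ of $a$. Let $D$ multiply the coordinates of $a$ by $(1+n_a)^{-1}(1+\sum_j\|\partial_{a,j}x\|)^{-1}$, and likewise for $\Xi'$. Then $D$ is injective and
$$\Lambda(e,e')=JDe-J'De'$$
is a bounded stationary operator whose range is dense in $\overline{\mathcal T+\mathcal T'}$.

   Let $\mathcal K_0$ be the orthogonal complement of the $g_f$, for $f$ in a countable dense subset of $PW$ stable under integer translations. Since $Dg_f=\Lambda^*f$, (D2) gives
$$\operatorname{Dim}\mathcal K_0=p\mu+p'\mu'-\operatorname{Dim}\overline{P(\mathcal T+\mathcal T')}.$$
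By Propositions 3 and 1,
$$\operatorname{Dim}\overline{P(\mathcal T+\mathcal T')}\le\rho=\operatorname{Dim}\overline{P\mathcal T}.$$
So $P\mathcal T'\subset\overline{P\mathcal T}$ by (D1).

   By [C3], the tangent vectors of $x'$ belong to countably many families of the kind in Proposition 2, indexed by the parameters of the nearby points. Hence $\mathcal T'\subset\mathcal T$. In particular $\rho'\le\rho<|\Omega|$, and exchanging the two fields gives $\mathcal T=\mathcal T'$.

2. Now $\operatorname{Dim}\mathcal K_0=p\mu+p'\mu'-\rho$. By Proposition 3 and (D1), adding further relations cannot shrink $\mathcal K_0$. Thus for each local function $\Phi$, almost surely on $\{\Phi=0\}$, the derivative of $\Phi$ vanishes along $\mathcal K_0$.

   The space $\mathcal K_0$ contains $D\ker\Lambda$, and $\operatorname{Dim}\ker\Lambda=p\mu+p'\mu'-\rho$. The projection of $\ker\Lambda$ to $\mathcal E$ has kernel $\ker J'D$, whose $\operatorname{Dim}$ is $p'\mu'-\rho$. So its image is dense in $\mathcal E$. Consequently we may prescribe finitely many coordinates of $e$ arbitrarily and find $(e,e')\in\mathcal K_0$ with $Je=J'e'$.

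   Almost surely on $\{\Phi=0\}$, the derivative of $\Phi$ also vanishes along a common translation of $\Xi$ and $\Xi'$ in a coordinate direction. Indeed, a function of one real variable has derivative zero at almost every point of its zero set where it is differentiable, and the pair is stationary.

3. Let $S$ be a bounded open cube with integer corners. We claim that $\partial^\alpha z|_S\in\mathcal T|_S$ almost surely for all $|\alpha|\ge1$. Translation invariance gives $\partial_ix=-\sum_a\partial_{a,i}x$ for $i\le d$, and likewise for $x'$. Since $\mathcal T=\mathcal T'$, the claim holds for $|\alpha|=1$.

   Assume it for $\alpha$. Choose $r$ labelled tangent vectors $v_1,\dots,v_r$ of $x$. Choose $f_0,\dots,f_r$ from a countable set of test functions dense in $L^2(S)$. There are countably many choices. By [C3],
$$\Phi=\det\big[\langle v_1,f_l\rangle,\ \dots,\ \langle v_r,f_l\rangle,\ \langle\partial^\alpha z,f_l\rangle\big]_{l=0}^r$$
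is a local function; set it to $1$ if a label is absent. It vanishes on the event that $v_1,\dots,v_r$ restrict to a basis of $\mathcal T|_S$.

   On this event, differentiate $\Phi$ in two directions. The first translates both processes in direction $i$, so $z$ varies by $-\partial_iz$. The second is a vector $(e,e')$ from step 2 that translates, in the same way, all points of $\Xi$ on which $\Phi$ depends. Along it $z$ does not vary. Both derivatives vanish, and the first $r$ columns vary identically.

   Subtracting, the determinant also vanishes with $\partial^\alpha\partial_iz$ in its last column. This holds for all choices of the $f_l$, so $\partial^\alpha\partial_iz|_S$ lies in the span of the $v_j|_S$. The claim follows by induction.

4. Since $\mathcal T|_S$ is finite-dimensional, $z$ satisfies on $S$ a nontrivial linear ordinary differential equation with constant coefficients in each variable. So it is an exponential polynomial on each $S$, and is real analytic on $\mathbb R^d$.

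   Almost surely some ball is farther than $R$ from every point of $\Xi$. All of $\mathcal T$ vanishes there, and so does $\nabla z$. Hence $z$ is constant. Spatial averaging shows that $z=\mathbb Ex-\mathbb Ex'$. The coupling does not depend on $\psi$, so $x-\mathbb Ex=x'-\mathbb Ex'$ also holds for the unsmoothed fields.

5. First take both models to be the same. Two conditionally independent copies of $x-\mathbb Ex$ given $y$ are equal, so $x-\mathbb Ex$ is a measurable function of $y$. By step 4, the same function reconstructs every local Poisson field whose data have the same law $\lambda$. Choose one such function $\mathcal D_\lambda$ for each law $\lambda$ arising from a field with $\rho<|\Omega|$.

   The data are a factor of a Poisson process, so they are ergodic. Their law is therefore almost surely the limiting empirical law $\lambda(y)$ of the translates of $y$. Put $\mathcal D_\Omega(y)=\mathcal D_{\lambda(y)}(y)$ when this is defined, and $0$ otherwise. ∎

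**Corollary 1.** For each $T>0$, one map reconstructs almost surely, from the samples (1), every local Poisson field on $\mathbb R^d$ with $\rho<T^{-d}$.

*Proof.* Take $\Omega=[-\frac1{2T},\frac1{2T}]^d$. The sample sequence is ergodic, so it determines its own law and the mean $\mathbb Ex$. The functions $\varphi(\cdot-nT)$ form an orthogonal basis of $PW$, so the cardinal series of the centered samples converges to $y(t)$ in mean square. Apply Theorem 1. ∎

### C. Sharpness

When $\rho>|\Omega|$, (D2) shows that $P$ has a kernel of positive $\operatorname{Dim}$ on the tangent space. The next example shows that the constant in Theorem 1 is also optimal for exact reconstruction.

**Proposition 4.** For every band $\Omega$ and $0<c<1$, some local Poisson field with $c\rho<|\Omega|$ is not almost surely a function of its data.

*Proof.* Choose $m,\mu$ with $c(m+d)\mu<|\Omega|<m\mu$, and let
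$$x=\sum_a\sum_{r=0}^{m-1}\theta_{a,r}\,\partial_1^r\delta(\cdot-a)$$
with independent standard Gaussian weights. Then $\rho\le(m+d)\mu$.

Given the positions, the data are linear forms in the weights, with coefficient vectors $((-1)^r\partial_1^rf(a))_{a,r}$ for $f\in PW$. After division of the coordinates by $1+n_a$, these vectors depend boundedly on $f$. By (D2) their closed span has $\operatorname{Dim}\le|\Omega|$, whereas the weight space has $\operatorname{Dim}=m\mu$. So with positive probability some weight has positive variance given the positions and the data. But $x$ determines its weights. ∎

## VI. Applications

### A. Pulses of unknown shape

Let $g\ne0$ be any compactly supported real distribution, and let
$$x=\sum_a\theta_a\,g(\cdot-a),$$
with real weights as in Section II. Conditions [C1]–[C3] hold, with $s$ one more than the order of $g$. The Fourier transform of a finite combination of tangent vectors is $\hat g$ times a sum of distinct exponentials with affine coefficients. So the tangent vectors are independent and $\rho=(d+1)\mu$. Without weights, $\rho=d\mu$.

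Corollary 1 recovers $x$ at any higher sampling density, without knowledge of $g$, $\mu$ or the weight law. For Poisson inputs and filters of compact support, this answers the unknown filter question of [1]. The filter need not have finitely many parameters, and it does not raise the required rate.

### B. Bilevel images

Let $x$ be the indicator of a union of discs in the plane, with Poisson centers and bounded radii having a density. This field is not a sum of pulses. Condition [C1] is clear, and [C2] follows by bounding the area of a symmetric difference. For [C3], exclude tangent or coincident circles and triple intersections. Green's formula then writes $\langle F(u),f\rangle$ as a sum of integrals over arcs whose endpoints are analytic in $u$.

The three tangent vectors of a disc are the measures with densities $\cos\phi$, $\sin\phi$ and $1$ on its uncovered arcs. Hence $\rho=3\mu_{\rm vis}$, where $\mu_{\rm vis}$ is the intensity of discs that contribute an arc to the boundary. The image is almost surely determined by any number of sinc samples per visible disc greater than three.

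### C. Piecewise bandlimited fields

Let $x$ be a local Poisson field. Let $b$ be a centered stationary field of finite variance, with spectrum in a compact symmetric set $\Omega_0$ inside the open sampling cube $\Omega$. Suppose that
$$T^{-d}>\rho+|\Omega_0| .$$
The samples of $x+b$ give its lowpass part. Filtering to $\Omega\setminus\Omega_0$ removes $b$, and Theorem 1 applied to this band recovers $x-\mathbb Ex$. Subtraction then gives $b+\mathbb Ex$. So any density above the sum of the two rates determines $x+b$ almost surely.

## VII. Conclusion

- A local Poisson field in any dimension is almost surely determined, up to its mean, by any band of volume greater than its rate of innovation. No bound on the local rate is needed.
- Sinc samples at any density above that rate determine the field, and the reconstruction map does not depend on the model.
- The threshold cannot be lowered by a constant factor over the class. We have not shown that every individual model fails below it, and we have not treated $\rho=|\Omega|$.
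- The proofs use Poisson independence and finite range. They give neither an efficient algorithm nor a bound on noise amplification.

## Appendix: Dimension per unit volume

We recall the Murray–von Neumann dimension in the form used for random operators; see [20]. Let $L\mathbb Z^d$ act on the probability space, preserving the measure. A measurable random closed subspace $E\subset L^2(\mathbb R^d)$, or a random bounded operator, is *stationary* if shifting the randomness translates it. For an orthonormal basis $(f_i)$ of $L^2([0,L)^d)$, put
$$\operatorname{Dim}E=L^{-d}\,\mathbb E\sum_i\|\Pi_Ef_i\|^2. \tag{8}$$
This is unchanged by a change of basis, by complexification, or by passing to a sublattice. For the parameter spaces of Section V, the $f_i$ are the coordinate vectors attached to the cube. The following hold for stationary spaces and operators.

- **(D1)** If $E\subset E'$, then $\operatorname{Dim}E'=\operatorname{Dim}E+\operatorname{Dim}(E'\ominus E)$. A space with $\operatorname{Dim}=0$ is almost surely zero. So nested spaces of the same finite $\operatorname{Dim}$ coincide.
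- **(D2)** $\operatorname{Dim}E=\operatorname{Dim}(E\cap\ker A)+\operatorname{Dim}\overline{AE}$.
- **(D3)** $\operatorname{Dim}PW=|\Omega|$. A direct sum of spaces $V_n$ supported in the blocks of side $L$ has $\operatorname{Dim}=L^{-d}\,\mathbb E\dim V_0$.
- **(D4)** Let $E\subset E'$, with $\operatorname{Dim}E'<\infty$ and $P$ injective on $E'$. Almost surely, every $w\in E'$ with $Pw\in\overline{PE}$ lies in $E$.

Properties (D1) and (D3) follow from (8), stationarity and Plancherel's theorem.

For (D2), let $Y$ be the partial isometry in the polar decomposition of $A\Pi_E$, and let $1_n$ denote restriction to block $n$. Stationarity gives
$$\sum_n\mathbb E\|1_nY1_0\|_{\rm HS}^2=\sum_n\mathbb E\|1_0Y1_n\|_{\rm HS}^2 .$$
So its initial space $E\ominus(E\cap\ker A)$ and its final space $\overline{AE}$ have the same $\operatorname{Dim}$.

For (D4), the space $E''=\{w\in E':Pw\in\overline{PE}\}$ contains $E$. By (D2), $\operatorname{Dim}E''=\operatorname{Dim}\overline{PE''}\le\operatorname{Dim}E$. Now apply (D1).
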